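# Hotspot adjustment and planted clique limits for the sparse conditional Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Gaussian graphical model describes the dependence among $p$ gene expressions after the effects of $q$ genetic markers are removed. With $n$ subjects, this removal is known to cost nothing in rate when the number $k$ of markers per gene is below about $\sqrt n$. We study its cost for polynomial-time procedures beyond that range. Suppose that the graph has degree less than $d$ and that the neighbors of each gene lie in a known candidate set of size at most $D$. The case $D=p$ means that there is no prior knowledge. Put $h=\min(d,\sqrt D,n/k)$. We assume that $k\log(npq)/n$ is small, that the markers are sub-Gaussian with unknown, well-conditioned covariance, and that the concentration matrix is well conditioned with bounded absolute row sums. We give a polynomial-time estimator whose error in every column is at most $\sqrt{d/n}+\sqrt h\,k/n$, up to logarithmic factors. It adjusts for markers that act weakly on many genes. When $D$ is of order $d$, it replaces the factor $d^{1/2}$ incurred by gene-by-gene Lasso adjustment with $d^{1/4}$. Under the bipartite planted clique conjecture, no polynomial-time estimator improves the second term by a power of $n$. This lower bound is proved for disjoint candidate modules, $k\ge\sqrt n$, $d\le n$, polynomially growing parameters and $q\ge n^3+pn$. When $D\ge n$, the ordinary planted clique conjecture suffices.

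*Key words and phrases:* eQTL hotspot, Gaussian graphical model, covariate adjustment, computational lower bound, planted clique.

## 1. Introduction

In a genetical genomics experiment, two genes can be correlated simply because the same loci regulate both. Yin and Li (2011) introduced the sparse conditional Gaussian graphical model (*cGGM*) to separate such shared genetic effects from the dependence that remains at the expression level. Their concern was that errors in the estimated genetic architecture carry over to the estimated network. They therefore fitted the marker effects and the concentration matrix jointly, with a penalized likelihood related to that of Rothman, Levina and Zhu (2010).

Much of the later theory concerns two-stage methods, which regress each gene on the markers and then estimate a graph from the residuals [Cai et al. (2013), Yin and Li (2013), Chen et al. (2016)]. Chen et al. (2016) attain the rate of the problem without covariates when each gene has $k=o(\sqrt{n/\log q})$ effective markers. Their entrywise expansion has a remainder of order $k\log q/n$, which also arises in variance estimation for a single trait [Verzelen and Gassiat (2018)]. Joint algorithms were analyzed by Chen and Gu (2016) and Lv, Cui and Liu (2021). Tan, Romon and Bellec (2022) gave Frobenius norm bounds for the noise covariance in multi-task regression. In a related model, Li et al. (2020) conjectured that the failure of joint penalized likelihood to beat a two-stage method may be general.

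For polygenic traits, $k$ can exceed $\sqrt n$, as it does in the high-dimensional simulations of Yin and Li (2011). The remainder then dominates the sampling error. Summed over the $d$ entries of a column, it gives a Euclidean error of about $\sqrt d\,k/n$. The question is whether a feasible procedure can avoid this accumulation by treating the genes together.

In this paper we answer the question up to subpolynomial factors, with lower bounds that rest on planted clique conjectures. We allow the neighbors of each gene to be restricted to $D$ candidates, taken for example from a pathway or protein interaction database. Table 1 summarizes the results under conditions (C1)–(C4) below.

**Table 1.** *The factor multiplying $k/n$ in the error, for $\sqrt n\le k\le n/d$. Subpolynomial factors are omitted. Lower bounds are for disjoint candidate modules and large $q$, as specified in Sections 3 and 4.*

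| Procedure | Normalized Frobenius norm | Spectral and matrix $l_\infty$ norms |
|---|---|---|
| Two-stage Lasso, or the algorithm of Yin and Li, with noise-level penalties (lower bound) | $d^{1/2}$ | $d$ |
| Best in polynomial time, $D\ge d^2$ | $d^{1/2}$ | $d$ |
| Best in polynomial time, $d\le D\le d^2$ | $D^{1/4}$ | $d^{1/2}D^{1/4}$ |
| Exhaustive search (upper bound) | $1$ | $d^{1/2}$ |

The gain comes from weak *hotspots*: markers whose effects are too small to see in any one gene, but which act on many genes. The effect vector of such a marker cannot be estimated, yet its length can. We show that these lengths suffice to reduce the bias, even when the linkage disequilibrium (LD) is unknown. In the lower bound, a module of the network is cancelled exactly by hotspots that are hard to find.

Several ingredients are borrowed. Markers shared by many responses were modeled by Peng et al. (2010) and Jalali et al. (2010), and our weights have the group soft-thresholding form of Yuan and Lin (2006). Unbiased estimates of products of covariance matrices appear in Robins et al. (2008) and Kong and Valiant (2018). Our last step modifies the estimator of Cai, Liu and Luo (2011). The reduction follows the approach of Berthet and Rigollet (2013) and Ma and Wu (2015). The closest hardness results concern sparse canonical correlation [Gao, Ma and Zhou (2017)] and linear functionals in a single regression with $k\gg\sqrt n/\log q$ [Xie and Huang (2026)].

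Section 2 presents the model and the algorithm. Section 3 states the upper and lower bounds, and Section 4 compares them with other procedures. We end with a discussion. The proofs are in the supplementary material that follows it.

## 2. The sparse *cGGM* and hotspot-adjusted estimation

### 2.1. The model

We observe $n$ independent copies of $(\mathbf y,\mathbf x)\in\mathbb R^p\times\mathbb R^q$, where
$$\mathbf y=\Gamma\mathbf x+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\Sigma)\ \text{ independent of }\mathbf x .$$
The target is $\Theta=\Sigma^{-1}$, whose columns are denoted by $\theta_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|\!|\!|\cdot|\!|\!|_\infty$ for the largest absolute row sum. Set
$$L=\log(npq),\qquad \lambda=\sqrt{L/n}.$$
Fix $M\ge2$ and positive integers $k$ and $d\le D\le p$. We assume the following.

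- **(C1)** $E\mathbf x=0$, the eigenvalues of $\Phi=E\mathbf x\mathbf x'$ lie in $[1/M,M]$, and $Ee^{a'\mathbf x}\le e^{M\|a\|^2/2}$ for all $a$.
- **(C2)** Each $\theta_j$ has at most $d$ nonzero entries, $|\!|\!|\Theta|\!|\!|_\infty\le M$, and $\lambda_{\min}(\Theta)\ge1/M$.
- **(C3)** $\sum_l\min(1,|\gamma_{jl}|/\lambda)\le k$ for every gene $j$.
- **(C4)** The support of $\theta_j$ lies in a known set $G_j$ with $|G_j|\le D$.

The matrix $\Phi$ is unknown, and the genotypes may be discrete. Condition (C3) is the type of sparsity used by Chen et al. (2016). It holds whenever each row of $\Gamma$ has at most $k$ nonzero entries. Condition (C4) is vacuous when $D=p$. The constants $c$ and $C$ depend only on $M$.

### 2.2. The bias caused by hotspots

Fit a Lasso to each gene on half of the sample, and let $\Delta=\Gamma-\hat\Gamma$. The rows of $\Delta$ have $l_1$ norm $O(k\lambda)$. On the other half, the residual is $\mathbf r=\boldsymbol\varepsilon+\Delta\mathbf x$. Restrict $\mathbf r$ and $\Delta$ to the genes in one candidate set $G$, and put $A_0=E\mathbf r\mathbf x'=\Delta\Phi$. Then
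$$E\mathbf r\mathbf r'=\Sigma_{GG}+A_0\Delta'.$$
Each column of the bias is a combination of the columns of $A_0$, with total absolute weight $O(k\lambda)$. It therefore suffices to shorten the long columns of $A_0$, which correspond to the hotspots.

For diagonal matrices $\Lambda_1,\dots,\Lambda_T$ with entries in $[0,1]$, define
$$W_0=I,\qquad W_t=W_{t-1}(I-\Lambda_t\Phi/M),\qquad A_t=A_0W_t,\qquad V=\frac1M\sum_{t=1}^TW_{t-1}\Lambda_t .$$
Since $W_T=I-V\Phi$, we have
$$E\mathbf r\mathbf r'-A_0VA_0'=\Sigma_{GG}+A_T\Delta'. \tag{1}$$
Given the weights, the left side can be estimated without bias by using a separate batch of subjects for each factor. We choose the weights to make every column of $A_T$ short. Several rounds are needed because, under LD, shortening one column can lengthen another.

### 2.3. A polynomial-time algorithm

Let
$$T=\lceil M^2L\rceil,\qquad N=\Big\lfloor \frac{n}{2(T+1)^2}\Big\rfloor,\qquad s=C_1D^{1/4}\sqrt{L/N}.$$
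A batch of $N$ subjects provides the estimates $\hat\Phi=N^{-1}\sum\mathbf x\mathbf x'$ and $\hat A=N^{-1}\sum\mathbf r\mathbf x'$. From $t$ different batches we can form
$$\hat W_t=(I-\Lambda_1\hat\Phi_1/M)\cdots(I-\Lambda_t\hat\Phi_t/M).$$

*The Hotspot Adjustment Algorithm for the sparse cGGM.*

1. On the first $\lfloor n/2\rfloor$ subjects, fit a Lasso with penalty $C_0\lambda$ to each gene. On the other subjects, compute the residuals $\mathbf r$ and their sample second moment matrix $\mathbf S$.

2. If $\sqrt D>d$ or $k\sqrt DL^4>c_1n$, set $\tilde{\mathbf S}_j=\mathbf S_{G_jG_j}$, $\beta=0$ and $\nu=C_2(\lambda+k\lambda^2)$, and go to step 5. Otherwise set $\beta=C_2Tsk\lambda$ and $\nu=C_2\sqrt{L/N}$. Form $(T+1)^2$ disjoint batches from the second half, and run steps 3 and 4 for each $G=G_j$. The same batches serve all $j$.

3. For $t=1,\dots,T$, use $t+1$ new batches to form $\hat W_{t-1}$, $\hat A^{(1)}$ and $\hat A^{(2)}$. For each marker $l$, set
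$$\hat\alpha_l=\big\langle \hat A^{(1)}\hat W_{t-1}e_l,\ \hat A^{(2)}\hat W_{t-1}e_l\big\rangle_+^{1/2},\qquad (\Lambda_t)_{ll}=(1-2ts/\hat\alpha_l)_+ .$$
The weight is zero if $\hat\alpha_l=0$.

4. Use $T+1$ new batches to form $\hat A^{(1)}$, $\hat A^{(2)}$ and the partial products $\hat W_0,\dots,\hat W_{T-1}$. Set
$$\hat V=\frac1M\sum_{t=1}^T\hat W_{t-1}\Lambda_t,\qquad \tilde{\mathbf S}_j=\mathbf S_{GG}-\hat A^{(1)}\hat V\hat A^{(2)\prime}.$$

5. For each $j$, let $\hat\theta_j$ minimize $\|\theta\|_1$ over vectors supported on $G_j$, subject to
$$\tilde{\mathbf S}_j\theta-e_j=v+w\quad\text{for some }\|v\|\le M\beta,\ \|w\|_\infty\le M\nu .$$
If there is no feasible point, take $\hat\theta_j=e_j$.

6. Among symmetric matrices with $|\!|\!|\hat\Theta|\!|\!|_\infty\le M$, output a minimizer of
$$\max_j\max\{\|\hat\Theta e_j-\hat\theta_j\|,\ d^{-1/2}\|\hat\Theta e_j-\hat\theta_j\|_1\}.$$

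Every step is a matrix computation or a convex program of polynomial size.

### 2.4. Tuning parameters

The constants $C_0,C_1,C_2\ge1$ are taken sufficiently large and $c_1\le1$ sufficiently small, depending only on $M$. The algorithm uses the bounds $M$, $k$ and $d$. It needs no other information about the LD, and no lower bound on any nonzero effect.

## 3. Theoretical properties

Define
$$h=\min\{d,\sqrt D,n/k\},\qquad \psi=\sqrt{\frac dn}+\sqrt h\,\frac kn .$$

**Theorem 1.** *Assume (C1)–(C4) and $kL\le cn$. With probability at least $1-1/n$,*
$$p^{-1/2}\|\hat\Theta-\Theta\|_F\le\max_j\|(\hat\Theta-\Theta)e_j\|\le CL^3\psi,$$
$$\|\hat\Theta-\Theta\|\le|\!|\!|\hat\Theta-\Theta|\!|\!|_\infty\le C\min\{1,L^3\sqrt d\,\psi\}.$$

Both $p$ and $q$ may be much larger than $n$. Suppose that $D$ is of order $d$, and ignore logarithms. The column rate $\sqrt{d/n}$ then holds for $k$ up to $d^{1/4}\sqrt n$. The spectral norm error vanishes once $n\gg d^2+kd^{3/4}$, whereas the two-stage bound needs $n\gg d^2+kd$.

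The theorem also applies to graph selection. If every edge has $|\theta_{ij}|\ge\kappa$, thresholding $\hat\Theta$ at $\kappa/2$ makes at most $CL^6\psi^2/\kappa^2$ errors per gene. This is $o(d)$ when $\kappa\gg L^3(n^{-1/2}+\sqrt{h/d}\,k/n)$.

The lower bound uses one of two hypotheses. Each is asserted for every fixed $\delta>0$, along any sequence of problem sizes. A test *succeeds* if both of its error probabilities tend to zero.

- **(PC)** If $K\le N_0^{1/2-\delta}$, no randomized polynomial-time test succeeds in distinguishing the random graph $G(N_0,1/2)$ from the same graph with a uniformly placed $K$-clique.
- **(BPC)** Let $P$ and $Q$ be polynomially related, with $m\le P^{1/2-\delta}$ and $K\le Q^{1/2-\delta}$. No randomized polynomial-time test succeeds in distinguishing a $P\times Q$ matrix of fair bits from one with a uniformly placed $m\times K$ submatrix of ones.

These are the planted clique conjecture and its bipartite version [Brennan and Bresler (2020), Conjecture 2.3]. Algorithms may use real arithmetic and Gaussian random numbers; see Ma and Wu (2015) for discretization.

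An estimator *attains* a rate if the probability that its loss exceeds that rate tends to zero, uniformly over (C1)–(C4). The candidate sets are *modular* if they partition the genes into modules of size $D$, with at most one smaller module. This includes $D=p$.

**Theorem 2.** *Let the candidate sets be modular. Let $n\to\infty$ with $p,q\le n^{O(1)}$, $q\ge n^3+pn$, $d\le n$, $k\ge\sqrt n$ and $h\ge n^{c_0}$ for some fixed $c_0>0$. Assume (BPC), or assume (PC) and $D\ge n$. Then, for every fixed $\epsilon>0$, no randomized polynomial-time estimator attains either of the following:*

*(a) the rate $n^{-\epsilon}\sqrt h\,k/n$ under $p^{-1/2}\|\cdot\|_F$;*

*(b) the rate $n^{-\epsilon}\min\{1,\sqrt{dh}\,k/n\}$ under $\|\cdot\|$ or under $|\!|\!|\cdot|\!|\!|_\infty$.*

*Both parts hold with Gaussian markers. Part (a) holds even if each row of $\Gamma$ has at most $k$ nonzero entries.*

The first term of $\psi$ is the usual cost of estimating a graph without covariates [see Cai, Liu and Zhou (2016)]. We record the version that is needed here.

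**Proposition 1.** *For modular candidate sets and $2\le d\le\sqrt n$, no estimator attains $c\sqrt{d/n}$ under $p^{-1/2}\|\cdot\|_F$, or $cd/\sqrt n$ under $|\!|\!|\cdot|\!|\!|_\infty$.*

Suppose that $d\le\sqrt n$ and that the conditions of Theorem 2 hold. Up to subpolynomial factors, the optimal polynomial-time rate is then $\psi$ in normalized Frobenius norm and $\min(1,\sqrt d\,\psi)$ in matrix $l_\infty$ norm. The latter is also optimal in spectral norm whenever the second term of $\psi$ dominates.

## 4. Comparison with other procedures

The improvement in Theorem 1 is not available from a sharper analysis of the standard methods.

**Proposition 2.** *Let the candidate sets be modular, $dk\le n$, $L\le cn$ and $q>\max(n,pk)$. Consider either of the following estimators, with nonrandom tuning parameters at least $C\lambda$:*

*(i) any function of the residuals from gene-by-gene Lasso or Dantzig selector fits;*

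*(ii) the output of the coordinate descent algorithm of Yin and Li (2011) with Lasso penalties.*

*At some parameter satisfying (C1)–(C4), its normalized Frobenius error is at least $c\sqrt d\,k/n$ with probability at least $1/2-1/n$. The same holds for its spectral and matrix $l_\infty$ errors with the bound $cdk/n$.*

The next bound serves as a benchmark. It confirms that the obstacle in Theorem 2 is computational.

**Proposition 3.** *Assume (C1)–(C3) and $(k+d)L\le cn$. An estimator based on exhaustive search has, with probability at least $1-1/n$, Euclidean error at most $C(\sqrt{dL/n}+kL/n)$ in every column. Its spectral and matrix $l_\infty$ errors are at most $C\sqrt d$ times this bound.*

This benchmark does not involve $D$. Thus a candidate network can reduce the error of the best feasible procedure by a power of $n$, although exhaustive search does better still without it.

## 5. Conclusions and discussion

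We have given a polynomial-time adjustment for weak hotspots and matched its cost with planted clique lower bounds. In the range of Table 1, treating the genes together improves the worst-case rate when $D$ is polynomially smaller than $d^2$. When $D\ge d^2$, gene-by-gene adjustment is already optimal among polynomial-time methods, under the conditions of Theorem 2.

Both yeast analyses of Yin and Li (2011) have $p<d^2$ if $d$ is read from the fitted graph. Their maximum degrees are 11 for 54 genes and 57 for 1,207 genes. We make no numerical claim for those data, because our sample splitting is too wasteful for 112 segregants.

Some questions remain. Condition (C1) excludes nearly duplicate markers. Theorem 2 does not cover small $q$, known LD or every candidate network. Its part (b) uses approximately sparse rows of $\Gamma$, so exact sparsity might permit a better spectral rate.

## Supplementary material: proofs

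### S.1. Conventions and the Lasso step

We use Bernstein's inequality in the following form. Let $\xi$ and $\zeta$ have sub-Gaussian norms $\sigma_1$ and $\sigma_2$. The average of $N\ge L$ independent copies of $\xi\zeta$ is within
$$C\sigma_1\sigma_2\sqrt{L/N} \tag{2}$$
of its mean, except with probability $e^{-20L}$. We apply (2), and Gaussian tail bounds at the same level, conditionally on other batches. There are at most $(npq)^{10}$ applications, so all hold together with probability at least $1-1/n$. The phrase "with high probability" in S.1–S.3 refers to these events.

Under (C1) and $L\le cn$, the sample second moment matrix $\bar\Phi$ of either half satisfies
$$\frac{\|\delta\|^2}{2M}-C\lambda^2\|\delta\|_1^2\le\delta'\bar\Phi\delta\le2M\|\delta\|^2+C\lambda^2\|\delta\|_1^2\quad\text{for all }\delta, \tag{3}$$
except with probability $Ce^{-cn}$ [Loh and Wainwright (2012), supplementary Lemma 1].

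Fix a row $\gamma$ of $\Gamma$ and the corresponding row $\delta$ of $\Delta$. By (C3), at most $k$ entries of $\gamma$ exceed $\lambda$ in absolute value, and the others have $l_1$ norm at most $k\lambda$. By (2), the sample covariances between markers and errors are at most $C_0\lambda/2$ in absolute value. The Lasso basic inequality therefore gives
$$\tfrac12\delta'\bar\Phi\delta+\tfrac12C_0\lambda\|\delta\|_1\le2C_0\lambda(\sqrt k\|\delta\|+k\lambda).$$
Combining this with (3) and $k\lambda^2\le c$, we obtain, for every row,
$$\|\delta\|\le C\sqrt k\,\lambda,\qquad \|\delta\|_1\le Ck\lambda. \tag{4}$$
We condition on a first half for which (4) holds. The rows of both $\Delta$ and $A_0$ then have length at most $\rho=C\sqrt k\lambda$. Each coordinate of $\mathbf r$ has sub-Gaussian norm at most $C$.

### S.2. Three lemmas

Suppose that steps 3 and 4 are run. Then $k\sqrt DL^4\le c_1n$, so $N\ge L$ and
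$$T^3\sqrt D\,\rho^2\le Cc_1. \tag{5}$$
We take $c_1$ small enough that the right side is at most one.

**Lemma 1.** *Suppose that $|\hat\alpha_l-\|A_{t-1}e_l\||\le s$ for every $l$ in each round $t\le t_0$. Then, for $t\le t_0$,*
$$\max_l\|A_te_l\|\le(2t+1)s+(1-M^{-2})^t\|A_0\|_F,$$
*and $\Lambda_t$ has at most $(1+M^2)^2\|A_0\|_F^2/s^2$ nonzero entries.*

*Proof.* Let $\mathcal B_t$ be the set of matrices whose columns have length at most $(2t+1)s$. Let $f_t$ be the Frobenius distance from $A_t$ to $\mathcal B_t$. In round $t$, write $\alpha_l=\|A_{t-1}e_l\|$ and $w_l=(\Lambda_t)_{ll}$, so that
$$f_{t-1}^2=\sum_l\{\alpha_l-(2t-1)s\}_+^2 .$$
If $w_l=0$, then $\alpha_l\le(2t+1)s$. If $w_l>0$, then $\hat\alpha_l>2ts$, and $(1-w_l)\alpha_l=2ts\,\alpha_l/\hat\alpha_l$ is within $s$ of $2ts$. In both cases,
$$(1-w_l)\alpha_l\le(2t+1)s,\qquad w_l\alpha_l\le\{\alpha_l-(2t-1)s\}_+ .$$
Hence $A_{t-1}(I-\Lambda_t)\in\mathcal B_t$ and $\|A_{t-1}\Lambda_t\|_F\le f_{t-1}$. Now
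$$A_t=A_{t-1}(I-\Lambda_t)+A_{t-1}\Lambda_t(I-\Phi/M),$$
and $\|I-\Phi/M\|\le1-M^{-2}$. Therefore $f_t\le(1-M^{-2})f_{t-1}$. Since $f_0\le\|A_0\|_F$, the first claim follows.

Also $\|A_t-A_{t-1}\|_F\le f_{t-1}$, so $\|A_t\|_F\le(1+M^2)\|A_0\|_F$. A positive weight requires $\alpha_l\ge s$, which gives the second claim. $\square$

**Lemma 2.** *Fix $\Lambda_1,\dots,\Lambda_t$, with $t\le T$, supported on a marker set $H$ such that $T^2|H|L\le cN$. Then $\|W_t\|\le M$. For fixed vectors $a$ and $b$, with high probability,*
$$\|\hat W_tb\|\le C\|b\|,\qquad |a'(\hat W_t-W_t)b|\le CT\sqrt{L/N}\,\|a\|\|b\|.$$

*Proof.* Put $\|v\|_\Phi=\|\Phi^{1/2}v\|$. The matrix $I-\Phi^{1/2}\Lambda_i\Phi^{1/2}/M$ has eigenvalues in $[0,1]$. Thus $I-\Lambda_i\Phi/M$ is a contraction for $\|\cdot\|_\Phi$, and $\|W_t\|\le M$.

Set $b_t=b$ and $b_{i-1}=(I-\Lambda_i\hat\Phi_i/M)b_i$, so that $b_0=\hat W_tb$. The vector $b_i$ is independent of $\hat\Phi_i$. Applying (2) to each coordinate in $H$ gives
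$$\|\Lambda_i(\hat\Phi_i-\Phi)b_i\|\le C\sqrt{|H|L/N}\,\|b_i\|.$$
It follows that $\|b_{i-1}\|_\Phi\le(1+1/T)\|b_i\|_\Phi$, and so $\|b_i\|\le C\|b\|$ for all $i$. Finally,
$$a'(\hat W_t-W_t)b=-\frac1M\sum_{i=1}^ta'W_{i-1}\Lambda_i(\hat\Phi_i-\Phi)b_i,$$
and (2) bounds each summand. $\square$

**Lemma 3.** *Let $s_0=D^{1/4}\sqrt{L/N}$. For fixed $w$ with $\|w\|\le C$, with high probability,*
$$\Big|\langle\hat A^{(1)}w,\hat A^{(2)}w\rangle_+^{1/2}-\|A_0w\|\Big|\le Cs_0 .$$

*Proof.* For batch $i=1,2$, write $\hat A^{(i)}w=A_0w+\xi_i+\zeta_i$, where
$$\xi_i=\Delta(\hat\Phi^{(i)}-\Phi)w,\qquad \zeta_i=N^{-1}\sum\boldsymbol\varepsilon_G\,(\mathbf x'w).$$
By (2) and (5), $\|\xi_i\|^2\le CD\rho^2L/N\le Cs_0^2$.

Given the genotypes, $\zeta_1$ and $\zeta_2$ are independent centered Gaussian vectors. With high probability, their covariance matrices have norm at most $C/N$. Put $\alpha=\|A_0w\|$. Gaussian tail bounds give $\|\zeta_1\|\le C\sqrt{DL/N}$ and
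$$|\langle\zeta_1,\zeta_2\rangle|\le C\sqrt{L/N}\,\|\zeta_1\|\le Cs_0^2,\qquad |\langle A_0w+\xi_i,\zeta_{3-i}\rangle|\le C(\alpha+s_0)s_0 .$$
The inner product in the lemma therefore differs from $\alpha^2$ by at most $C(\alpha s_0+s_0^2)$. If $\alpha\ge s_0$, divide this bound by $\alpha$. If $\alpha<s_0$, both terms in the claim are at most $Cs_0$. $\square$

### S.3. Proof of Theorem 1

We first show that, with high probability, every $j$ has a decomposition
$$\tilde{\mathbf S}_j=\Sigma_{GG}+B+R,\qquad \max_i\|Be_i\|\le\beta,\qquad \|R\|_\infty\le\nu, \tag{6}$$
where $G=G_j$. If steps 3 and 4 are skipped, (6) holds with $B=0$ by (2) and (4). Suppose now that they are run.

*The weights.* We verify the hypothesis of Lemma 1 by induction on the round. Assume that it holds before round $t$, and let $H$ be the union of the supports of the earlier weights. Since $\|A_0\|_F^2\le D\rho^2$, Lemma 1 and (5) give
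$$\frac{T^2|H|L}{N}\le\frac{CT^3D\rho^2L}{Ns^2}\le CT^3\sqrt D\rho^2\le Cc_1. \tag{7}$$
Thus Lemma 2 applies conditionally on the earlier rounds. Take $w=\hat W_{t-1}e_l$, and let $a$ range over the rows of $A_0$. We obtain $\|w\|\le C$ and
$$\|A_0w-A_{t-1}e_l\|\le C\sqrt D\,T\rho\sqrt{L/N}\le Cs_0.$$
Lemma 3, applied conditionally on $w$, gives $|\hat\alpha_l-\|A_{t-1}e_l\||\le Cs_0$. This constant depends on neither $C_1$ nor $t$. A large $C_1$ therefore completes the induction.

*The bias.* We have $(1-M^{-2})^T\|A_0\|_F\le e^{-L}\sqrt p\le s$. Hence all columns of $A_T$ have length at most $(2T+2)s$. By (4), the columns of $B=A_T\Delta'$ have length at most $CTsk\lambda\le\beta$.

*The random error.* By (1),
$$R=(\mathbf S_{GG}-E\mathbf r\mathbf r')-(\hat A^{(1)}\hat V\hat A^{(2)\prime}-A_0VA_0').$$
The entries of the first term are at most $C\lambda$ in absolute value. Now let $H$ include the supports of all $T$ weights. It still satisfies (7), and both $V$ and $\hat V$ are supported on $H\times H$.

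Fix an entry of the second term. Let $a,b$ be the relevant rows of $A_0$, and let $\hat a,\hat b$ be the corresponding rows of $\hat A^{(1)},\hat A^{(2)}$, all restricted to $H$. By (2), (5) and (7),
$$\|a\|\le\rho\le1/T,\qquad\|\hat b\|\le\rho+C\sqrt{|H|L/N}\le C/T.$$
Given the weights, $\hat a$, $\hat V$ and $\hat b$ are independent. The entry equals
$$(\hat a-a)'\hat V\hat b+a'(\hat V-V)\hat b+a'V(\hat b-b).$$
Lemma 2 gives $\|\hat V\hat b\|\le CT\|\hat b\|\le C$ and $\|V'a\|\le T\rho\le1$. Thus (2) bounds the first and third terms by $C\sqrt{L/N}$. Lemma 2 bounds the middle term by $CT^2\sqrt{L/N}\|a\|\|\hat b\|\le C\sqrt{L/N}$. This proves (6).

*The concentration matrix.* By (C4), $\Sigma_{GG}\theta_j=e_j$. Since $\|\theta_j\|_1\le M$, (6) shows that $\theta_j$ is feasible in step 5. Therefore $\|\hat\theta_j\|_1\le\|\theta_j\|_1$, and $u=\hat\theta_j-\theta_j$ satisfies
$$\|u\|_1\le\min(2M,\,2\sqrt d\|u\|).$$
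Moreover, $\Sigma_{GG}u=(\tilde{\mathbf S}_j\hat\theta_j-e_j)-B\hat\theta_j-R\hat\theta_j$. Taking the inner product with $u$ yields
$$\|u\|^2/M\le2M\beta\|u\|+2M\nu\|u\|_1,$$
and hence
$$\|u\|\le C\{\beta+\min(\sqrt d\,\nu,\sqrt\nu)\}. \tag{8}$$

If steps 3 and 4 are run, then $h=\sqrt D$, $\beta\le CL^3D^{1/4}k/n$ and $\nu\le CL^{3/2}/\sqrt n$. So (8) is at most $CL^3\psi$.

If they are skipped, then $\min(d,n/k)\le CL^4h$. When $k\lambda\le1$, (8) is at most $C\sqrt d\lambda$. When $k\lambda>1$, it is at most $CL\sqrt{\min(d,n/k)}\,k/n$. Both bounds are at most $CL^3\psi$.

Finally, $\Theta$ is feasible in step 6, with objective value at most $CL^3\psi$. The triangle inequality gives the stated column bounds. Symmetry and the constraint in step 6 give the operator norm bounds. $\square$

### S.4. Proof of Theorem 2

*Step 1: the input.* Fix $0<\delta<\min(\epsilon,c_0)/2$ and put $m=\lfloor hn^{-\delta}\rfloor$. Let $P$ be the largest power of two not exceeding $\min(D,n)/2$. For part (a), set $b=1$. For part (b), let $b$ be the largest power of two not exceeding $\min\{d/h,(n/(kh))^2\}$. Put $K=\lfloor k\sqrt b\rfloor$. Since $h\le n/k\le\sqrt n\le k$ and $h\le\sqrt D$, for large $n$ we have
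$$mb\le dn^{-\delta}\le P,\qquad mK\le n^{1-\delta},\qquad m\le Kn^{-\delta},\qquad m\le2\sqrt P\,n^{-\delta}. \tag{9}$$

Under (BPC), take a $P\times Q$ input with $Q=n^3$ and planted size $m\times K$. By (9), this is in the conjectured hard range.

Under (PC) with $D\ge n$, take a graph on $N_0=\lceil2PK/m\rceil\le n^2$ vertices, with clique size $K$. It is in the hard range because $N_0/K^2\ge n^\delta/2$. Use as input the adjacency submatrix between the first $P$ vertices and the other $Q=N_0-P$. The number of planted rows is hypergeometric, with mean $(1+o(1))m/2$.

In either case, the input consists of fair bits under the null. Under the alternative it has a block $U\times J$ of ones, uniformly placed given its dimensions. With probability tending to one,
$$m/4\le|U|\le m,\qquad K/2\le|J|\le K. \tag{10}$$
We condition on (10), which changes the alternative by $o(1)$ in total variation.

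*Step 2: Gaussian entries.* We use the device of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Put $\mu=1/\log n$, and let $\phi$ be the standard normal density. Let $f_1$ be the $\mathcal N(\mu,1)$ density conditioned on $z\le1/(3\mu)$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Both can be sampled by rejection.

Replace each bit $i$ by an independent draw from $f_i$, and call the resulting matrix $Z$. A fair bit becomes exactly standard normal. The truncation probability is smaller than every power of $1/n$. Under the alternative, $Z$ is therefore within $o(1)$ in total variation of $\mu\mathbf 1_U\mathbf 1_J'$ plus standard Gaussian noise.

Let $O$ be the block diagonal orthogonal matrix whose blocks are normalized $b\times b$ Hadamard matrices. Similar rotations appear in Brennan, Bresler and Huleihel (2018). Put $u=O\mathbf 1_U$. Since $mb\le P$, a given block receives at least $i$ planted rows with probability at most $1/i!$. Thus, with probability tending to one,
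$$\|u\|^2=|U|,\qquad|\operatorname{supp}u|\le mb,\qquad\|u\|_1\le m\sqrt b,\qquad\|u\|_\infty\le(\log n)/\sqrt b. \tag{11}$$

*Step 3: an eQTL data set.* Assign the rows of $Z$ to a set $\mathcal I$ of $P$ genes in one module, and its columns to $Q$ markers. Generate an $n\times p$ standard Gaussian matrix $\mathbf Y$. Put $\sigma=1/(3\sqrt n)$. With probability tending to one, $\sigma\|\mathbf Y_{\mathcal I}\|\le1$. On this event, give the assigned markers the data
$$\sigma\mathbf Y_{\mathcal I}OZ+(I-\sigma^2\mathbf Y_{\mathcal I}\mathbf Y_{\mathcal I}')^{1/2}Z^*,$$
where $Z^*$ is a new $n\times Q$ standard Gaussian matrix. Give all other markers independent standard Gaussian data. If the event fails, accept the null.

Given $\mathbf Y$, the two noise covariances in each column add to the identity. Put $a=\sigma\mu$. Up to $o(1)$ in total variation, the alternative yields $n$ independent observations of
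$$\mathbf y\sim\mathcal N(0,I),\qquad \mathbf x=a(u'\mathbf y)\mathbf 1_J+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I)\text{ independent of }\mathbf y .$$
Completing the square shows that this is a *cGGM* with
$$\Theta=I+a^2|J|uu',\qquad\Gamma=\frac{a\,u\mathbf 1_J'}{1+a^2|J||U|},\qquad\Phi=I+a^2|U|\mathbf 1_J\mathbf 1_J'. \tag{12}$$
The null yields $\Theta=I$, $\Gamma=0$ and $\Phi=I$.

By (9) and (11), both $\|\Phi-I\|$ and $|\!|\!|\Theta-I|\!|\!|_\infty$ are at most $a^2mK\log n=o(1)$. The support of $u$ has at most $d$ genes and lies in one module. Also,
$$\sum_l|\gamma_{jl}|/\lambda\le\frac{Ka\log n}{\lambda\sqrt b}=\frac{K}{3\sqrt{bL}}\le k .$$
Thus (C1)–(C4) hold.

*Step 4: part (b).* Under the alternative,
$$|\!|\!|\Theta-I|\!|\!|_\infty\ge\|\Theta-I\|=a^2|J||U|\ge\frac{c\,n^{-\delta}}{\log^2n}\min\{1,\sqrt{dh}\,k/n\}.$$
For large $n$, this exceeds twice the rate in (b). Given an estimator attaining that rate, reject when its distance from $I$ exceeds the rate. This polynomial-time test succeeds, which is a contradiction.

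*Step 5: part (a).* Here $O=I$. One block affects too few genes to matter in normalized Frobenius norm. We therefore hide the input among blocks of our own, an idea used for planted coloring by Kothari et al. (2023).

Give each full module $\lfloor D/(2m)\rfloor$ slots, so that there are at least $p/(8m)$ slots in all. Reserve one uniformly chosen slot for the input. For each other slot $i$, draw dimensions independently from the law of $(|U|,|J|)$ given (10). Choose gene sets $U_i$ of these sizes uniformly within their modules, and marker sets $J_i$ uniformly, with all sets disjoint.

At least $D/2\ge P$ genes of the reserved module remain unused, as do at least $q-pn\ge Q$ markers. Assign the rows and columns of the input to these by uniformly random injections. Generate the data as in Step 3, adding $a\sum_{j\in U_i}y_j$ to each marker in $J_i$.

Under the alternative, up to $o(1)$ in total variation, the data follow a direct sum of models (12). Its concentration matrix is
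$$\Theta=I+a^2\sum_i|J_i|\mathbf 1_{U_i}\mathbf 1_{U_i}',$$
where the sum includes the input block. Conditions (C1)–(C4) hold, and each row of $\Gamma$ has at most $K=k$ nonzero entries. The law of the full list of blocks does not depend on which slot was reserved. In this model the reserved slot is therefore independent of the list and of the data.

Suppose that $\hat\Theta$ attains the rate in (a). Every nonzero entry of $\Theta-I$ is at least $\kappa=a^2K/2$. Estimate its support by the entries of $\hat\Theta-I$ that exceed $\kappa/2$. With probability tending to one, the number of errors is at most
$$4p\,n^{-2\epsilon}hk^2/(n\kappa)^2\le Cpm\,n^{\delta-2\epsilon}\log^4n .$$
By Markov's inequality over the reserved slot, the planted rows of the input contain $o(m^2)$ errors with probability tending to one. One of these rows then has $o(m)$ errors.

For each row $j$ of the input, let $\hat U_j$ be its estimated support among the input rows. Reject if some $\hat U_j$ has size at least $m/8$ and, together with some $\lfloor K/2\rfloor$ columns, spans a submatrix of the input with density of ones at least $3/4$. Sorting column sums checks this in polynomial time.

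Under the alternative, the row found above causes rejection. Under the null, Hoeffding's inequality bounds the probability that any such submatrix exists by
$$\sum_{i\ge m/8}P^iQ^K\exp(-i\lfloor K/2\rfloor/8).$$
This tends to zero because $\min(m,K)/\log n\to\infty$. The test succeeds, which is a contradiction. $\square$

### S.5. Proofs of the propositions

For the first two proofs, divide each full module into as many groups of $d$ genes as possible. These groups cover at least $p/4$ genes.

*Proof of Proposition 1.* Take $\Gamma=0$. Let $\Theta$ have unit diagonal, independent uniform entries $\pm t$ on the pairs within each group, and zeros elsewhere. For $t=c/\sqrt n$, condition (C2) holds. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cnt^2\le1/50$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $0.45$. It therefore gets a quarter of the signs wrong with probability at least $1/4$. On that event, the two losses are at least $c\sqrt d\,t$ and $cdt$. $\square$

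*Proof of Proposition 2.* Take $\mathbf x\sim\mathcal N(0,I)$. The first parameter is $\Gamma=0$, $\Sigma=I$. For the second, give each group its own $k$ markers, each with effect $(2n)^{-1/2}$ on every gene of the group, and set $\Sigma=I-\Gamma\Gamma'$. On each group, $\Theta=I+t\mathbf 1\mathbf 1'$ with $k/(2n)\le t\le k/n$. Thus (C1)–(C4) hold.

Under both parameters, $\mathbf Y$ is standard Gaussian. With probability at least $1-1/n$,
$$\|\mathbf X'\mathbf Y/n\|_\infty+\|\mathbf Y'\mathbf Y/n-I\|_\infty\le C\lambda.$$
On this event, with sufficiently large tuning constants, the Lasso and the Dantzig selector return zero. Since $q>n$, the algorithm of Yin and Li starts at $\Gamma=0$. Its concentration matrix update is diagonal with entries at most 2, and its coefficient update then leaves $\Gamma=0$.

Each estimator thus agrees on this event with a fixed function of $\mathbf Y$, whose law is the same under both parameters. The two concentration matrices differ by at least $c\sqrt d\,k/n$ in normalized Frobenius norm, and by at least $dk/(2n)$ in both operator norms. The triangle inequality finishes the proof. $\square$

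*Proof of Proposition 3.* Write the residual matrix of the second half as $\mathbf R=\mathbf E+\mathbf X\Delta'$, with $n_2$ rows. Let $\mathcal K$ be the symmetric convex set defined by (4). By (3), $\|\mathbf X\delta\|^2\le CkL$ on $\mathcal K$. Call a matrix $Z$ *regular* if every $2d$-sparse unit vector $v$ satisfies
$$n/C\le\|Zv\|^2\le Cn,\qquad\sup_{\delta\in\mathcal K}\langle Zv,\mathbf X\delta\rangle\le C(k+d)L .$$

The matrix $\mathbf E$ is regular except with probability $O(e^{-10L})$. The first property is the usual sparse eigenvalue bound for a Gaussian matrix. For the second, condition on $\mathbf X$ and fix $v$. The supremum has mean at most $Ck\lambda\sqrt{nL}=CkL$, and it is a $C\sqrt{kL}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the bound except with probability $e^{-CdL}$. Since the supremum is a seminorm in $v$, a $1/2$-net on each support extends the bound to all $v$.

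For gene $j$, use only $(\mathbf X,\mathbf R_{-j})$ to choose $\tilde\Delta$, with rows in $\mathcal K$, such that $Z=\mathbf R_{-j}-\mathbf X\tilde\Delta'$ is regular. The true rows of $\Delta$ are one feasible choice. Put $b=-\Theta_{-j,j}/\theta_{jj}$ and $\eta=\mathbf E\theta_j/\theta_{jj}$. Then
$$\mathbf R_j=Zb+\eta+\mathbf X\delta,\qquad\delta\in2M^2\mathcal K,$$
and $\eta\sim\mathcal N(0,I/\theta_{jj})$ is independent of $Z$. Hence $\|Z'\eta\|_\infty\le C\sqrt{nL}$ for all $j$, except with probability $O(e^{-10L})$.

Let $\hat b$ be the best $(d-1)$-sparse least squares fit of $\mathbf R_j$ on $Z$. Put $\tau=\sqrt{dL/n}+kL/n$. The basic inequality gives
$$\|Z(\hat b-b)\|^2\le2\langle Z(\hat b-b),\eta+\mathbf X\delta\rangle\le Cn\tau\|\hat b-b\|,$$
so $\|\hat b-b\|\le C\tau$.

Regularity of $\mathbf E$ gives $|\langle\eta,\mathbf X\delta\rangle|\le C(k+d)L$. The residual sum of squares therefore differs from $\|\eta\|^2$ by at most $C\{(k+d)L+n\tau^2\}$. It follows that $\hat\theta_{jj}=n_2/\|\mathbf R_j-Z\hat b\|^2$ is within $C\tau$ of $\theta_{jj}$. The $d$-sparse vector $\hat\theta_{jj}(e_j-\hat b)$ is then within $C\tau$ of $\theta_j$. Step 6 of the algorithm gives the matrix bounds. $\square$
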